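\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}

\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\T{\mathcal{T}}
\def\I{\mathbf{1}}
\def\w{\overline{w}}
\def\eps{\varepsilon}
\def\uB{{\rm\underline{B}}}
\def\tin{t^{\rm in}}
\def\tout{t^{\rm out}}

\title{Necessary and Sufficient Recurrence Conditions\\ for Stable Boundedness of Relative Values in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper gives recurrence conditions that are necessary and sufficient for the discounted relative values of a Borel-state Markov Decision Process to stay bounded when costs are changed. Let transition probabilities be setwise continuous in actions, costs be inf-compact in actions, and the optimal average cost be finite. Then three properties are equivalent. The first is that Assumption~$\uB$ holds for all uniformly small state-dependent perturbations of costs. The second is that the stronger Assumption~${\rm B}$ does. The third is that, for some measure, all sets of positive measure can be reached with finite expected time and cost, and every almost everywhere positive surcharge raises the vanishing-discount optimal cost. Under weak continuity the first two properties differ. For arbitrary transition probabilities, relative values are uniformly bounded for each bounded cost function if and only if every Borel set either can be reached or must be left within a fixed expected time. For compact action sets and setwise continuous transition probabilities, this condition also characterizes the models in which the average-cost optimality equation has a bounded solution for all bounded costs that are lower semi-continuous in actions.
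\\
\textbf{Keywords} Markov decision process, average cost per unit time, relative value function, setwise continuity, Doeblin condition
\end{abstract}

\section{Introduction}
This paper deals with the boundedness assumptions behind the vanishing discount approach to average-cost Markov Decision Processes (MDPs). Let $v_\alpha$ be the optimal cost for the discount factor $\alpha,$ and let $u_\alpha=v_\alpha-\inf v_\alpha$ be the relative value function. Sch\"al~\cite{Schal} obtained stationary average-cost optimal policies under Assumption~${\rm B},$ which requires that $\sup_\alpha u_\alpha(x)<+\infty$ at each state $x.$ Hern\'andez-Lerma~\cite{HL} allowed noncompact action sets in the setwise continuous case. Assumption~$\uB$ from \cite{FKZ} replaces the supremum with the lower limit as $\alpha\uparrow1.$ Feinberg and Kasyanov~\cite{FK} proved that it suffices in the setwise continuous case, and they constructed an MDP satisfying Assumption~$\uB$ but not Assumption~${\rm B}.$ Further sufficient conditions are given in \cite{FKP}. Both assumptions refer to solutions of discounted problems. It is natural to ask what they say about the controlled system, and how much is gained by passing from one to the other.

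For a single cost function they need not say anything about the system, since constant costs satisfy both assumptions for all transition probabilities. In applications, Assumption~${\rm B}$ is usually derived from recurrence conditions that are insensitive to small changes of costs. Conditions of one kind make remote states expensive and the other states accessible \cite{Bo,Se}. Conditions of the other kind, such as the simultaneous Doeblin condition, force all policies to return \cite{FHT,Ho}. Converse results are known in special cases. Cavazos-Cadena~\cite{CC1,CC2} asked which countable-state models have a bounded solution of the average-cost optimality equation for every bounded cost function. He answered this question for a class of models that includes those in which all stationary policies are irreducible and positive recurrent. Finite state sets are treated in \cite{AGH}, and the uncontrolled case belongs to uniform ergodic theory \cite{Lin,Lotz}. The latter relies on linearity, which is lost when there is a choice of actions.

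We prove converse results for Borel state spaces, with no assumptions on the chains generated by stationary policies. Theorem~\ref{th:main} is set in the framework of \cite{FK}: transition probabilities are setwise continuous in actions, costs are inf-compact in actions and may be unbounded, and the optimal average cost is finite. It states that Assumption~$\uB$ is stable under small perturbations of costs if and only if Assumption~${\rm B}$ is, and that this happens if and only if a recurrence condition, Assumption~${\rm R},$ holds. Thus, in this framework, whenever Assumption~$\uB$ holds and Assumption~${\rm B}$ does not, an arbitrarily small perturbation destroys Assumption~$\uB.$

Theorem~\ref{th:bounded} concerns bounded costs and requires no continuity. It expresses the best uniform bound on relative values, up to absolute constants, in terms of hitting times. If this bound is infinite, then $(1-\alpha)\sup_xu_\alpha(x)$ exceeds any prescribed vanishing rate for some fixed cost function. Corollary~\ref{cor:doeblin} answers the question from \cite{CC1} for Borel state spaces, compact action sets, and setwise continuous transition probabilities. Section~\ref{s:exa} shows that Theorem~\ref{th:main} fails for weakly continuous transition probabilities.

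\section{Perturbations of One-Step Costs}\label{s:pert}
Consider an MDP $(\X,\A,\{A(x):x\in\X\},c,q),$ where $\X$ and $\A$ are Borel subsets of Polish spaces. The graph ${\rm Gr}(A)$ is Borel and admits a Borel selector, the cost function $c:{\rm Gr}(A)\to[0,+\infty]$ is Borel, and $q$ is a Borel transition probability. No continuity is assumed in this section.

Policies may be randomized and history-dependent. A stationary policy is a Borel selector $\phi$ for $A.$ For such a policy we write $c_\phi(x)=c(x,\phi(x))$ and $P_\phi(x,\cdot)=q(\,\cdot\,|x,\phi(x)).$ A Borel set $D$ is \emph{absorbing} for $\phi$ if $P_\phi(x,D)=1$ for all $x\in D.$ The complement of $B\subset\X$ is denoted by $B^c,$ its indicator by $\I_B,$ and $\tau_B:=\inf\{t\ge0:x_t\in B\}.$

For a policy $\pi$ and $\alpha\in[0,1),$ let
\[
v^\pi_{t,1}(x)=\E_x^\pi\sum_{s=0}^{t-1}c(x_s,a_s),\qquad
v^\pi_\alpha(x)=\E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad
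v_\alpha(x)=\inf_\pi v_\alpha^\pi(x),
\]
\[
m_\alpha=\inf_{x\in\X}v_\alpha(x),\qquad u_\alpha(x)=v_\alpha(x)-m_\alpha,\qquad \w=\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha.
\]
Throughout the paper we assume that
\[
w^*:=\inf_{x,\pi}\limsup_{t\to\infty}\frac1t v_{t,1}^\pi(x)<+\infty.
\]
Then $\w\le w^*$ by \cite[Lemma 1.2]{Schal}, and all $m_\alpha$ are finite.

\medskip
\noindent\textbf{Assumption $\uB$.} $\liminf_{\alpha\uparrow1}u_\alpha(x)$ is finite at every state $x.$

\noindent\textbf{Assumption ${\rm B}$.} $\sup_{\alpha\in[0,1)}u_\alpha(x)$ is finite at every state $x.$
\medskip

For a bounded Borel function $f$ on $\X,$ the symbols $v_\alpha^{\pi,f},$ $v_\alpha^f,$ $m_\alpha^f,$ $u_\alpha^f,$ and $\w(f)$ refer to the costs $c(x,a)+f(x).$ Let $\F(\eps)$ be the set of Borel functions $f:\X\to[0,\eps].$ Adding a constant to $f$ does not change $u_\alpha^f,$ so perturbations from $\F(\eps)$ have the same effect as perturbations with $|f|\le\eps/2.$

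The first lemma uses an averaging identity of the kind familiar from Tauberian theorems in dynamic programming; see, e.g., \cite{LS}.

\begin{lemma}\label{l:mono}
For each bounded Borel function $f,$ we have $(1-\alpha)m_\alpha^f\uparrow\w(f)$ as $\alpha\uparrow1.$ The functional $\w(\cdot)$ is nondecreasing and concave, and $\w(f+s)=\w(f)+s$ for constants $s.$ If $f\ge0,$ then the inequality $\w(sf)>\w$ holds either for all $s>0$ or for no $s>0.$
\end{lemma}
\begin{proof}
For the first statement we may assume that $f\ge0.$ Fix $x$ and $\pi,$ and let $c_t=\E_x^\pi[c(x_t,a_t)+f(x_t)].$ For $0\le\beta<\alpha<1,$
\[
\sum_{t\ge0}\alpha^tc_t=\sum_{t\ge0}\beta^tc_t+(\alpha-\beta)\sum_{s\ge1}\alpha^{s-1}\sum_{t\ge s}\beta^{t-s}c_t.
\]
Given the history up to epoch $s,$ the remaining decision rules form a policy. So $\sum_{t\ge s}\beta^{t-s}c_t\ge m_\beta^f$ for all $s\ge0,$ and $m_\alpha^f\ge m_\beta^f(1-\beta)/(1-\alpha).$

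The second statement holds because $m_\alpha^f$ is an infimum of nondecreasing affine functionals of $f.$ The third holds because a nondecreasing concave function on $[0,+\infty),$ which takes equal values at $0$ and at a positive point, is constant.
\end{proof}

A \emph{rate} is a function $\gamma:[0,1)\to(0,+\infty)$ with $\gamma(\alpha)\to0$ as $\alpha\uparrow1.$ The next lemma is a gliding hump construction. It applies when nearly optimal costs can be sustained in sets that are increasingly hard to reach from a given state.

\begin{lemma}\label{l:slow}
Let $x\in\X,$ and let $Z_1\supset Z_2\supset\ldots$ be Borel sets such that $\w(\I_{Z_k^c})=\w$ for all $k,$ and
\begin{equation}\label{eq:far}
\lim_{k\to\infty}\sup\{P_x^\pi(x_t\in Z_k):\ v_{t,1}^\pi(x)\le L\}=0,\qquad t=0,1,\ldots,\quad L<+\infty,
\end{equation}
where $\sup\emptyset:=0.$ Then for each $\eps>0$ and each rate $\gamma$ there is $f\in\F(\eps)$ such that, for all $\alpha$ sufficiently close to $1,$
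\begin{equation}\label{eq:slow}
u_\alpha^f(x)\ge v_\alpha^f(x)-\frac{\w(f)}{1-\alpha}\ge\frac{\gamma(\alpha)}{1-\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality holds for every $f$ by Lemma~\ref{l:mono}. Assume that $\eps\le1.$ By the same lemma, there are $\frac12\le\alpha_1<\alpha_2<\ldots\uparrow1$ such that
\begin{equation}\label{eq:alphaj}
\gamma(\alpha)\le\gamma(\alpha)+\w-(1-\alpha)m_\alpha\le\eps2^{-j-1},\qquad\alpha\ge\alpha_j.
\end{equation}
Choose integers $N_j$ with $\alpha_{j+1}^{N_j}\le\frac14,$ and set $L_j=2^{N_j}(\w+1)/(1-\alpha_{j+1}).$ By \eqref{eq:far}, there are $k_1<k_2<\ldots$ such that $P_x^\pi(x_t\in Z_{k_j})\le\frac14$ whenever $t<N_j$ and $v_{t,1}^\pi(x)\le L_j.$ Define
\[
f=\eps\sum_{j\ge1}2^{-j}\I_{Z_{k_j}^c}.
\]
Since $0\le f\le\I_{Z_{k_j}^c}+2^{-j}$ for all $j,$ we have $\w(f)=\w.$

Let $\alpha\in[\alpha_j,\alpha_{j+1}].$ It remains to show that $(1-\alpha)v_\alpha^{\pi,f}(x)\ge\w+\gamma(\alpha)$ for each policy $\pi.$ This is clear if $(1-\alpha)v_\alpha^\pi(x)>\w+1.$ Otherwise $v_{t,1}^\pi(x)\le L_j$ for $t<N_j,$ and
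\[
(1-\alpha)\sum_{t\ge0}\alpha^tP_x^\pi(x_t\in Z_{k_j})\le\tfrac14+\alpha^{N_j}\le\tfrac12.
\]
Hence $(1-\alpha)v_\alpha^{\pi,f}(x)\ge(1-\alpha)m_\alpha+\eps2^{-j-1},$ and \eqref{eq:alphaj} completes the proof.
\end{proof}

\section{Stability of Assumptions ${\rm B}$ and $\uB$ under Setwise Continuity}\label{s:main}
In this section we impose the continuity assumption from \cite{FK}.

\medskip
\noindent\textbf{Assumption ${\rm S^*}$.} For every $x\in\X$:
\begin{itemize}
\item[(i)] the sets $\{a\in A(x):c(x,a)\le L\},$ $L<+\infty,$ are compact;
\item[(ii)] the function $q(B|x,\cdot)$ is continuous on $A(x)$ for every Borel set $B.$
\end{itemize}

For a Borel function $h:\X\to[0,+\infty],$ let
\[
\T h(x)=\inf_{a\in A(x)}\Big\{c(x,a)+\int_\X h(y)q(dy|x,a)\Big\}.
\]
We use the following consequences of Assumption~${\rm S^*}$ from \cite[Theorem 3.1 and Lemma 3.2]{FK}. The expression in braces has compact level sets in $a,$ the function $\T h$ is Borel, and some stationary policy attains the infimum at all states. For each discount factor $\alpha\in[0,1],$ the optimal total cost is Borel, satisfies $v_\alpha=\T(\alpha v_\alpha),$ and is the nondecreasing limit of value iterations started from zero. These facts also apply to the costs $c+f$ with bounded Borel $f\ge0,$ and so
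\begin{equation}\label{eq:dcoe}
(1-\alpha)m_\alpha^f+u_\alpha^f=f+\T(\alpha u_\alpha^f),\qquad\alpha\in[0,1).
\end{equation}

For a Borel set $B,$ define the minimal expected sum of the time and the cost needed to reach it,
\[
H_B(x)=\inf_\pi\E_x^\pi\sum_{t<\tau_B}\big(1+c(x_t,a_t)\big).
\]

\noindent\textbf{Assumption ${\rm R}$.} There is a probability measure $\nu$ on $\X$ such that:
\begin{itemize}
\item[(i)] $H_B(x)<+\infty$ for all $x\in\X$ and all Borel sets $B$ with $\nu(B)>0;$
\item[(ii)] $\w(g)>\w$ for each bounded Borel function $g\ge0$ that is positive $\nu$-a.e.
\end{itemize}
In words, the measure $\nu$ is accessible from every state, and nearly optimal behavior cannot avoid it. The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Let Assumption~${\rm S^*}$ hold and $w^*<+\infty.$ The following statements are equivalent:
\begin{itemize}
\item[{\rm(a)}] for some $\eps>0,$ Assumption~$\uB$ holds for the costs $c+f$ for each $f\in\F(\eps);$
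\item[{\rm(b)}] for some $\eps>0,$ we have $\sup_{f\in\F(\eps)}\sup_{\alpha\in[0,1)}u_\alpha^f(x)<+\infty$ for all $x\in\X;$
\item[{\rm(c)}] Assumption~${\rm R}$ holds;
\item[{\rm(d)}] for some $\eps>0$ and each $f\in\F(\eps),$ there are a stationary policy $\phi$ and a Borel function $u:\X\to[0,+\infty)$ such that
\begin{equation}\label{eq:acoi}
\w(f)+u\ge c_\phi+f+P_\phi u.
\end{equation}
\end{itemize}
If these statements hold, then the measure $\nu$ in Assumption~${\rm R}$ can be chosen with the following property:
\begin{itemize}
\item[{\rm(U)}] for each $\theta>0$ there is a Borel function $H:\X\to[0,+\infty)$ such that $H_B\le H$ whenever $\nu(B)>\theta.$
\end{itemize}
If no probability measure satisfies Assumption~${\rm R(ii)},$ then for each $x\in\X,$ $\eps>0,$ and rate $\gamma$ there is $f\in\F(\eps)$ such that \eqref{eq:slow} holds for all $\alpha$ sufficiently close to $1.$
\end{theorem}

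Assumption~${\rm R(ii)}$ can be verified without solving the MDP. Suppose that, for some $\ell>w^*,$ the measures $q(\,\cdot\,|x,a)$ with $c(x,a)<\ell$ are uniformly absolutely continuous with respect to $\nu,$ or all dominate a fixed positive multiple of $\nu.$ If $g\ge0$ is positive $\nu$-a.e., then the integrals of $g$ with respect to these measures are at least some $\kappa>0.$ For $s=2\ell/\kappa$ and $\alpha\ge\frac12,$ this gives $c+\alpha s\int g\,dq\ge\ell$ on ${\rm Gr}(A).$ Hence $\w(sg)\ge\ell>\w,$ and $\w(g)>\w$ by Lemma~\ref{l:mono}. Thus Assumption~${\rm R(ii)}$ covers conditions of both the near-monotone type and the Doeblin type.

Five lemmas precede the proof of Theorem~\ref{th:main}. Assumption~${\rm S^*}$ holds in all of them.

\begin{lemma}\label{l:dom}
{\rm(i)} If $h_k$ are Borel and $0\le h_k\uparrow h,$ then $\T h_k\uparrow\T h.$

{\rm(ii)} For each $x\in\X$ there is a probability measure $\lambda$ such that \eqref{eq:far} holds for every sequence of Borel sets with $\lambda(Z_k)\to0.$
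\end{lemma}
\begin{proof}
(i) Fix $x.$ The limit $\ell=\lim_k\T h_k(x)$ does not exceed $\T h(x).$ If it is finite, then the sets $\{a\in A(x):c(x,a)+\int h_k(y)q(dy|x,a)\le\ell\}$ are nonempty, compact, and decreasing. Monotone convergence at a common point of these sets gives $\T h(x)\le\ell.$

(ii) Fix $t$ and $L,$ and let $Z_k\downarrow\emptyset$ and $s>0.$ By (i), $\T^t(s\I_{Z_k^c})(x)$ increases to $\T^ts(x)\ge s.$ On the other hand, if $v_{t,1}^\pi(x)\le L,$ then
\[
\T^t(s\I_{Z_k^c})(x)\le L+s-sP_x^\pi(x_t\in Z_k).
\]
So the limit in \eqref{eq:far} is at most $L/s,$ and it is zero because $s$ is arbitrary. This means that the distributions of $x_t$ under these policies are uniformly countably additive. By the Bartle--Dunford--Schwartz theorem \cite[Theorems IV.9.1 and IV.9.2]{DS}, such a family is uniformly absolutely continuous with respect to some probability measure $\lambda_{t,L}.$ Take $\lambda=\sum_{t\ge0}\sum_{L\ge1}2^{-t-1-L}\lambda_{t,L}.$
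\end{proof}

The next lemma collects standard comparisons. The bound on relative values by hitting costs is the usual tool for verifying Assumption~${\rm B};$ see \cite{Schal,Se}.

\begin{lemma}\label{l:hit}
For each Borel set $B$ the function $H_B$ is Borel, and the following statements hold for $L\in[0,+\infty).$
\begin{itemize}
\item[{\rm(i)}] Let $h_0=0,h_1,h_2,\ldots$ be nonnegative Borel functions with $h_{k+1}\le1+\T h_k$ on $\X$ and $h_k\le L$ on $B.$ Then $h_k\le L+H_B$ for all $k.$
\item[{\rm(ii)}] Let $h=H_E$ for a Borel set $E,$ or $h=u_\alpha^f$ for $f\in\F(1).$ If $h\le L$ on $B,$ then $h\le L+H_B$ on $\X.$
\item[{\rm(iii)}] Let $D$ be absorbing for $\phi,$ and let a Borel function $W:D\to[0,+\infty)$ satisfy $1+c_\phi+P_\phi W\le W$ on $D\setminus B.$ Then $H_B(x)\le W(x)$ and $\E_x^\phi\tau_B\le W(x)$ for $x\in D.$
\end{itemize}
\end{lemma}
\begin{proof}
The function $H_B$ is the optimal total cost for the MDP in which each state in $B$ is absorbing with one action and zero cost, and the costs outside $B$ are $1+c.$ This MDP satisfies Assumption~${\rm S^*}.$ So $H_B$ is Borel, $H_B=1+\T H_B$ on $B^c,$ and (i) follows by induction.

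To obtain (ii), apply (i) to the value iterations converging to $H_E,$ or to those converging to $v_\alpha^f$ with $L+m_\alpha^f$ in place of $L.$ To obtain (iii), sum the assumed inequality in expectation over $t<\min\{\tau_B,n\},$ and let $n\to\infty.$
\end{proof}

\begin{lemma}\label{l:gap}
Let a probability measure $\nu$ satisfy Assumption~${\rm R(ii)}.$ Then there are $\beta,\delta\in(0,1)$ such that
\begin{equation}\label{eq:gap}
(1-\beta)m_\beta^{\I_K}\ge\w+\delta\qquad\text{for all Borel sets $K$ with }\nu(K^c)<\delta.
\end{equation}
Moreover, for $\alpha_0=(1+\beta)/2$ and $L=2/(1-\beta),$
\begin{equation}\label{eq:level}
\nu\{u_\alpha^f\le L\}\ge\delta,\qquad\alpha\in[\alpha_0,1),\quad f\in\F(\delta/2).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that for each $n\ge1$ a set $K_n$ violates \eqref{eq:gap} with $\delta=2^{-n}$ and $\beta=\beta_n:=1-2^{-n}.$ By the Borel--Cantelli lemma, $\nu$-almost every state belongs to all but finitely many $K_n.$ So the function $g=\inf_n(\I_{K_n}+2^{-n})$ is positive $\nu$-a.e. However, $(1-\beta_n)m_{\beta_n}^g\le\w+2^{1-n},$ and therefore $\w(g)\le\w.$ This contradiction proves \eqref{eq:gap}.

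Fix $\alpha$ and $f$ as in \eqref{eq:level}. Let $u=u_\alpha^f,$ $K=\{u>L\},$ and $r=(1-\alpha)m_\alpha^f.$ Then $r\le\w+\delta/2$ by Lemma~\ref{l:mono}, and $(\alpha-\beta)u\ge\I_K.$ For a stationary policy $\phi$ attaining the minimum in \eqref{eq:dcoe},
\[
r+u\ge c_\phi+\alpha P_\phi u\ge c_\phi+P_\phi\I_K+\beta P_\phi u.
\]
Iterating this inequality, we obtain for $y\notin K$
\[
u(y)+\frac r{1-\beta}\ge\sum_{t\ge0}\beta^t\big(P_\phi^tc_\phi+P_\phi^{t+1}\I_K\big)(y)\ge v_\beta^{\phi,\I_K}(y).
\]
Since $\inf u=0,$ it follows that $(1-\beta)m_\beta^{\I_K}\le r<\w+\delta.$ By \eqref{eq:gap}, $\nu(K^c)\ge\delta.$
\end{proof}

The following lemma turns the optimality inequality into a drift condition of the Foster--Lyapunov type \cite{MT}. The Lyapunov function comes from the difference between $u$ and the discounted relative value function for other costs.

\begin{lemma}\label{l:drift}
Let \eqref{eq:acoi} hold for a bounded Borel function $f\ge0,$ a stationary policy $\phi,$ and a Borel function $u:\X\to[0,+\infty).$ Then
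\begin{equation}\label{eq:regret}
v_\alpha^{\phi,f}\le u+\frac{\w(f)}{1-\alpha},\qquad\alpha\in[0,1).
\end{equation}
If, in addition, $\w(f+s\I_B)>\w(f)$ for a Borel set $B$ and some $s>0,$ then there are a constant $b>0$ and a Borel function $W$ such that
\begin{equation}\label{eq:drift}
0\le W\le b(1+u),\qquad 1+c_\phi+P_\phi W\le W+b\I_B.
\end{equation}
In particular, $H_B(x)$ and $\E_x^\phi\tau_B$ are finite for all $x.$
\end{lemma}
\begin{proof}
Let $r=\w(f).$ Inequality \eqref{eq:regret} follows by iterating $r+u\ge c_\phi+f+\alpha P_\phi u.$

Let $g=f+s\I_B.$ Choose $\beta$ with $\kappa:=(1-\beta)m_\beta^g-r>0,$ and let $h=u_\beta^g.$ By \eqref{eq:regret}, $0\le h\le v_\beta^g\le u+b_0,$ where $b_0=(r+s)/(1-\beta).$ By \eqref{eq:dcoe},
\[
r+\kappa+h\le c_\phi+f+s\I_B+P_\phi h.
\]
All terms here are finite because of \eqref{eq:acoi}. Comparing this inequality with \eqref{eq:acoi}, we see that the nonnegative function $W_0=u+b_0-h$ satisfies
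\[
\kappa+P_\phi W_0\le W_0+s\I_B.
\]
Then $W=u+(1+r)W_0/\kappa$ satisfies \eqref{eq:drift} for sufficiently large $b.$ The last statement follows from Lemma~\ref{l:hit}(iii).
\end{proof}

Given a probability measure $\lambda,$ call a Borel set $S$ \emph{uniformly accessible} if for each $\theta>0$ there is a finite Borel function $H$ such that $H_E\le H$ whenever $\lambda(E\cap S)>\theta.$ The first step in the next proof is the classical selection of a minimal absorbing set under Doeblin's condition.

\begin{lemma}\label{l:key}
Let statement {\rm(d)} of Theorem~\ref{th:main} hold with some $\eps>0.$ Let a probability measure $\lambda$ satisfy Assumption~${\rm R(ii)},$ let $\delta$ be given for $\lambda$ by Lemma~\ref{l:gap}, and let $\eps_0=\min\{\eps,\delta\}/2.$ Then for each $f\in\F(\eps_0)$ there is a uniformly accessible set $D$ with $\lambda(D)\ge\delta$ and with the following property: if $f>0$ $\lambda$-a.e. on $D,$ then $\w(f)>\w.$
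\end{lemma}
\begin{proof}
Let $\phi$ and $u$ satisfy \eqref{eq:acoi}. If $\lambda(K^c)<\delta,$ then \eqref{eq:gap} and Lemma~\ref{l:mono} give $\w(f+\I_K)\ge\w+\delta>\w(f).$ So Lemma~\ref{l:drift} applies to $\phi$ and to every such set $K.$

\emph{Step 1: choice of $D.$} Every nonempty absorbing set for $\phi$ has $\lambda$-measure at least $\delta,$ since otherwise the chain would reach its complement. Let $D_1=\X.$ Given $D_n,$ choose a nonempty absorbing set $D_{n+1}\subset D_n$ whose measure is within $1/n$ of the infimum over all such sets. The set $D=\bigcap_nD_n$ is absorbing, $\lambda(D)\ge\delta,$ and each nonempty absorbing subset of $D$ has measure $\lambda(D).$

Let $G(y,E)=\sum_{t\ge0}2^{-t-1}P_\phi^t(y,E).$ The set $\{y\in D:G(y,E)=0\}$ is absorbing and disjoint from $E.$ So it is empty if $\lambda(E\cap D)>0.$ Thus
\begin{equation}\label{eq:ac}
\lambda(\,\cdot\cap D)\ll G(y,\cdot\,),\qquad y\in D.
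\end{equation}

\emph{Step 2: large subsets of $D.$} Let $C\subset D$ be a Borel set with $\lambda(D\setminus C)<\delta.$ Lemma~\ref{l:drift} for the set $C\cup D^c$ gives $b$ and $W$ with
\begin{equation}\label{eq:driftC}
0\le W\le b(1+u),\qquad1+c_\phi+P_\phi W\le W+b\I_C\quad\text{on }D.
\end{equation}
In particular, $1+\alpha P_\phi W\le W+b\I_C$ on $D.$ Iteration yields
\[
b\sum_{t\ge0}\alpha^tP_\phi^t(y,C)\ge\frac1{1-\alpha}-W(y),\qquad y\in D.
\]
Together with \eqref{eq:regret}, this implies that
\begin{equation}\label{eq:bonus}
\w(f-s\I_C)\le\w(f)-s/b<\w(f),\qquad s>0.
\end{equation}

We draw two conclusions. First, suppose that $f>0$ $\lambda$-a.e. on $D.$ For small $s>0$ we may take $C=\{y\in D:f(y)\ge s\}.$ Then $f-s\I_C\ge0,$ and \eqref{eq:bonus} gives $\w<\w(f).$

Second, return to an arbitrary set $C$ as above, and let $s=\eps/2$ and $f_1=f+s-s\I_C.$ Then $f_1\in\F(\eps),$ and \eqref{eq:bonus} states that $\w(f_1+s\I_C)>\w(f_1).$ Statement (d) for $f_1$ and Lemma~\ref{l:drift} imply that
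\begin{equation}\label{eq:accC}
H_C(x)<+\infty,\qquad x\in\X.
\end{equation}

\emph{Step 3: uniform accessibility.} Fix $\theta\in(0,\lambda(D)),$ and let
\[
\eta(y)=\inf\{G(y,E):\lambda(E\cap D)>\theta\}.
\]
By \eqref{eq:ac}, $\eta>0$ on $D.$ Every Borel set can be approximated in the measure $\lambda+G(y,\cdot)$ by sets from a fixed countable generating algebra. So the infimum may be taken over this algebra, and $\eta$ is Borel. Choose $n$ so large that the set
\[
C=\{y\in D:u(y)\le n,\ \eta(y)\ge1/n\}
\]
satisfies $\lambda(D\setminus C)<\delta,$ and take $b$ and $W$ from \eqref{eq:driftC}.

Let $\lambda(E\cap D)>\theta$ and $g=G(\cdot,E).$ Then $0\le g\le1,$ $ng\ge\I_C,$ and $P_\phi g=2g-\I_E.$ Therefore, the function $W'=W+bn(1-g)$ satisfies
\[
1+c_\phi+P_\phi W'\le W'+b\I_C-bng\le W'\qquad\text{on }D\setminus E.
\]
By Lemma~\ref{l:hit}(iii), $H_E\le b(1+2n)$ on $C.$ By Lemma~\ref{l:hit}(ii), $H_E\le b(1+2n)+H_C$ on $\X.$ The right-hand side does not depend on $E,$ and it is finite by \eqref{eq:accC}.
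\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $x\in\X,$ and take $\lambda$ from Lemma~\ref{l:dom}(ii). Suppose that $\lambda$ does not satisfy Assumption~${\rm R(ii)},$ that is, $\w(g)=\w$ for some $g\ge0$ that is positive $\lambda$-a.e. The sets $Z_k=\{g\le1/k\}$ decrease and $\lambda(Z_k)\to0,$ so \eqref{eq:far} holds. Since $\I_{Z_k^c}\le kg,$ Lemma~\ref{l:mono} gives $\w(\I_{Z_k^c})=\w.$ Thus the conclusion of Lemma~\ref{l:slow} holds at $x.$ This proves the last statement of the theorem.

\emph{Statement {\rm(d)} implies {\rm(c)} with property {\rm(U)}.} For $\gamma(\alpha)=\sqrt{1-\alpha},$ inequality \eqref{eq:slow} contradicts \eqref{eq:regret}. Hence $\lambda$ satisfies Assumption~${\rm R(ii)},$ and Lemma~\ref{l:key} applies.

A countable union $S=\bigcup_iS_i$ of uniformly accessible sets is uniformly accessible. Indeed, given $\theta,$ choose $k$ with $\lambda(S\setminus\bigcup_{i\le k}S_i)<\theta/2.$ Then $\lambda(E\cap S)>\theta$ implies that $\lambda(E\cap S_i)>\theta/(2k)$ for some $i\le k.$ Consequently, there is a uniformly accessible set $S$ of maximal $\lambda$-measure. It contains every uniformly accessible set up to a $\lambda$-null set, and $\lambda(S)>0$ by Lemma~\ref{l:key}.

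The measure $\nu=\lambda(\,\cdot\cap S)/\lambda(S)$ has property (U), and so it satisfies Assumption~${\rm R(i)}.$ Let a bounded Borel function $g\ge0$ be positive $\nu$-a.e., and apply Lemma~\ref{l:key} to $f=\min\{g,\eps_0\}.$ The resulting set $D$ satisfies $\lambda(D\setminus S)=0,$ so $f>0$ $\lambda$-a.e. on $D.$ Hence $\w(g)\ge\w(f)>\w,$ and $\nu$ satisfies Assumption~${\rm R(ii)}.$

\emph{Statement {\rm(c)} with property {\rm(U)} implies {\rm(b)}.} Take $\delta,$ $\alpha_0,$ and $L$ from Lemma~\ref{l:gap} for $\nu,$ and take $H$ from (U) for $\theta=\delta/2.$ Let $f\in\F(\delta/2).$ For $\alpha\ge\alpha_0,$ inequality \eqref{eq:level} and Lemma~\ref{l:hit}(ii) give $u_\alpha^f\le L+H.$ For $\alpha<\alpha_0,$
\[
u_\alpha^f\le v_{\alpha_0}^f\le L+H+\frac{\w+1}{1-\alpha_0}.
\]

Clearly, (b) implies (a). Statement (a) implies (d) by \cite[Theorem 3.3]{FK}, which provides \eqref{eq:acoi} whenever the costs $c+f$ satisfy Assumptions~${\rm S^*}$ and $\uB.$

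\emph{Statement {\rm(c)} implies {\rm(d)}.} Here property (U) is not assumed. Take $\delta,$ $\alpha_0,$ and $L$ from Lemma~\ref{l:gap}, and let $f\in\F(\delta/2).$ Choose $\alpha_0<\alpha_1<\ldots\uparrow1,$ and set $U_k=\inf_{n\ge k}u_{\alpha_n}^f$ and $U=\lim_kU_k.$ By \eqref{eq:dcoe} and Lemma~\ref{l:mono}, $\w(f)+U_k\ge f+\T(\alpha_kU_k).$ So Lemma~\ref{l:dom}(i) gives
\[
\w(f)+U\ge f+\T U.
\]
The set $B=\{U\le L\}$ contains all states at which $u_{\alpha_n}^f\le L$ for infinitely many $n.$ By \eqref{eq:level}, $\nu(B)\ge\delta,$ and hence $H_B$ is finite.

At this point $U$ is not known to be finite, and we replace it with a smaller function. Let $h_0=0$ and $h_{k+1}=\max\{0,f+\T h_k-\w(f)\}.$ By induction, $h_k\le h_{k+1}\le U.$ Also $h_{k+1}\le1+\T h_k.$ So Lemma~\ref{l:hit}(i) shows that $u:=\lim_kh_k\le L+H_B<+\infty.$ By Lemma~\ref{l:dom}(i), $\w(f)+u\ge f+\T u.$ A stationary policy attaining the minimum in $\T u$ satisfies \eqref{eq:acoi}.
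\end{proof}

For a countable state set, the measure can be replaced with a finite set.

\begin{corollary}\label{cor:count}
Let $\X$ be countable, let Assumption~${\rm S^*}$ hold, and let $w^*<+\infty.$ Statements {\rm(a)--(d)} of Theorem~\ref{th:main} hold if and only if there is a finite set $K$ such that $\w(\I_K)>\w$ and $H_{\{y\}}(x)<+\infty$ for all $x\in\X$ and $y\in K.$
\end{corollary}
\begin{proof}
If $K$ is such a set, then the uniform distribution on $K$ satisfies Assumption~${\rm R}$ by Lemma~\ref{l:mono}. Conversely, given $\nu,$ take a finite set $K$ of atoms of $\nu$ with $\nu(K^c)<\delta,$ and apply \eqref{eq:gap}.
\end{proof}

\section{MDPs with Bounded Costs}\label{s:bounded}
We now fix the action sets and the transition probability, and let the cost function vary over all bounded Borel functions. No continuity or compactness is assumed unless it is stated. For a Borel set $B,$ let
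\[
\tin(B)=\sup_{x\in\X}\inf_\pi\E_x^\pi\tau_B,\qquad\tout(B)=\sup_{x\in\X}\sup_\pi\E_x^\pi\tau_{B^c}.
\]
Thus $B$ can be reached within the expected time $\tin(B),$ and it must be left within the expected time $\tout(B).$ Define
\[
d^*=\sup_B\min\{\tin(B),\tout(B)\}.
\]
Let $u^*$ be the supremum of $u_\alpha(x)$ over all $x\in\X,$ $\alpha\in[0,1),$ and Borel cost functions $c:{\rm Gr}(A)\to[0,1].$

For a finite MDP, $d^*$ does not exceed the diameter, which is used in \cite{JOA} to bound relative values. For finite uncontrolled chains, comparisons of mixing times with hitting times of large sets are given in \cite{Al,Ol,PS}. Statement (i) below is a controlled counterpart of such comparisons. Statements (ii) and (iii) play the role of the uniform boundedness principle, which does not apply because $u_\alpha$ is not linear in $c.$

\begin{theorem}\label{th:bounded}
The following statements hold:
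\begin{itemize}
\item[{\rm(i)}] $u^*\le2d^*$ and $d^*\le40u^*;$
\item[{\rm(ii)}] if $d^*=+\infty,$ then for each rate $\gamma$ there is a cost function $c(x,a)=f(x),$ $f\in\F(1),$ such that $\sup_xu_\alpha(x)\ge\gamma(\alpha)/(1-\alpha)$ for all $\alpha$ sufficiently close to $1;$
\item[{\rm(iii)}] if $d^*=+\infty,$ the sets $A(x)$ are compact, and Assumption~${\rm S^*(ii)}$ holds, then $f$ in {\rm(ii)} can be chosen so that the inequality holds at a fixed state $x.$
\end{itemize}
In particular, $\sup_{\alpha,x}u_\alpha(x)<+\infty$ for each bounded Borel cost function if and only if $d^*<+\infty.$
\end{theorem}

In the proof we allow universally measurable policies. For a fixed initial state, they generate the same distributions of trajectories as Borel policies \cite[Remark 3.1(b)]{Yu}, so the quantities defined above do not change. We use the following facts for bounded Borel costs \cite[Chapters 8 and 9]{BS}. Finite-horizon and discounted value functions are universally measurable. For each $\eta>0,$ there are policies that are $\eta$-optimal at all initial states, and there is a universally measurable selector $\phi$ with $c_\phi+\alpha P_\phi v_\alpha\le v_\alpha+\eta.$

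For $N=1,2,\ldots,$ let
\[
p_N(B)=\inf_x\sup_\pi P_x^\pi(\tau_B<N),\qquad e_N(B)=\inf_x\inf_\pi P_x^\pi(\tau_{B^c}<N).
\]

\begin{lemma}\label{l:blocks}
For each Borel set $B,$
\begin{equation}\label{eq:blocks}
\tin(B)\le N/p_N(B),\qquad\tout(B)\le N/e_N(B),
\end{equation}
and, for the cost function $\I_{B^c},$
\begin{equation}\label{eq:ind}
(1-\alpha)m_\alpha\le e_N(B)+\alpha^N,\qquad(1-\alpha)\sup_xv_\alpha(x)\ge1-p_N(B)-\alpha^N.
\end{equation}
For this cost function and all $\alpha\in[0,1),$ we have $m_\alpha=0$ if $\tout(B)=+\infty,$ and $(1-\alpha)\sup_xv_\alpha(x)=1$ if $\tin(B)=+\infty.$
\end{lemma}
\begin{proof}
Split time into blocks of $N$ epochs. Under every policy, the conditional probability of visiting $B^c$ in the next block is at least $e_N(B).$ If an $\eta$-optimal policy for reaching $B$ is restarted in each block, then the conditional probability of visiting $B$ is at least $p_N(B)-\eta.$ This gives \eqref{eq:blocks}.

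The sum $(1-\alpha)\sum_t\alpha^t\I_{B^c}(x_t)$ lies in $[0,1].$ It is at most $\alpha^N$ if $\tau_{B^c}\ge N,$ and at least $1-\alpha^N$ if $\tau_B\ge N.$ This gives \eqref{eq:ind}. The last statement follows from \eqref{eq:blocks} and \eqref{eq:ind} by letting $N\to\infty.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Let us prove (i). Suppose that $d^*<L<+\infty,$ and fix $\alpha$ and a cost function with values in $[0,1].$ For $\eta>0,$ take a selector $\phi$ as above and a state $y$ with $u_\alpha(y)\le\eta.$ Since $(1-\alpha)v_\alpha\le1,$ we have $P_\phi u_\alpha\le u_\alpha+1+\eta.$

Choose a Borel set $B\subset\{u_\alpha\le L\}$ that differs from $\{u_\alpha\le L\}$ by a set which is null for the distribution of each $x_t$ under $P_y^\phi.$ If $\E_y^\phi\tau_{B^c}$ is finite, then $u_\alpha>L$ a.s. at the exit from $B,$ and optional stopping gives
\[
L\le\eta+(1+\eta)\E_y^\phi\tau_{B^c}.
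\]
For small $\eta$ we obtain $\tout(B)>d^*,$ and hence $\tin(B)\le d^*.$ Going to $B$ and then acting nearly optimally shows that $v_\alpha\le d^*+m_\alpha+L.$ Letting $L\downarrow d^*,$ we get $u^*\le2d^*.$

If $\X$ is a singleton, then $d^*=0.$ Otherwise $u^*\ge1,$ as the case $\alpha=0$ shows, and we may assume that $u^*<+\infty.$ Let $\alpha=1-1/(4u^*)$ and $N=\lceil9u^*\rceil\le10u^*.$ Then $\alpha^N\le e^{-9/4}<\frac18,$ and \eqref{eq:ind} gives
\[
p_N(B)+e_N(B)\ge1-(1-\alpha)u^*-2\alpha^N\ge\tfrac12
\]
for each Borel set $B.$ One of the two terms on the left is at least $\frac14.$ By \eqref{eq:blocks}, $d^*\le4N\le40u^*.$

Let us prove (ii) and (iii). We use the notation of Section~\ref{s:pert} with $c=0,$ so that $\w=0.$ Choose Borel sets $B_n$ with $\tin(B_n)\ge n$ and $\tout(B_n)\ge n.$ The sets
\[
X_k=\big\{x\in\X:\ \sup_\pi P_x^\pi(\tau_{B_n}<k)>2^{-k}\text{ for all }n\ge k\big\},\qquad k\ge1,
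\]
are universally measurable and increase with $k.$

\emph{Case 1: some state $x$ belongs to no $X_k.$} For each $k$ there is $n_k\ge k$ such that $P_x^\pi(\tau_{B_{n_k}}<k)\le2^{-k}$ for all $\pi.$ Let $Z_j=\bigcup_{k>j}B_{n_k}.$ Then $P_x^\pi(x_t\in Z_j)\le2^{-j}$ for $t\le j,$ and \eqref{eq:far} holds. Also $\tout(Z_j)=+\infty,$ so $\w(\I_{Z_j^c})=0$ by Lemma~\ref{l:blocks}. Lemma~\ref{l:slow} gives the required inequality at the state $x.$

\emph{Case 2: $X_k\uparrow\X.$} We claim that $\tin(Y)=+\infty$ for each $k$ and each Borel set $Y\subset X_k.$ Otherwise $p_N(Y)>0$ for some $N$ by Markov's inequality. Going first to $Y$ and then to $B_n$ shows that $p_{N+k}(B_n)\ge2^{-k}p_N(Y)$ for all $n\ge k.$ By \eqref{eq:blocks}, this contradicts $\tin(B_n)\to+\infty.$

Under the assumptions of (iii), the zero cost function satisfies Assumption~${\rm S^*}.$ The functions $\inf_\pi P_x^\pi(\tau_{B_n}\ge k)$ are obtained by iterating the mapping $h\mapsto\I_{B_n^c}\T h$ from $h=1,$ so the sets $X_k$ are Borel. The sets $Z_k=X_k^c$ decrease to $\emptyset,$ and they satisfy \eqref{eq:far} at every state by Lemma~\ref{l:dom}(ii). Since $\tout(Z_k)\ge\tin(X_k)=+\infty,$ Lemmas~\ref{l:blocks} and \ref{l:slow} complete the proof of (iii).

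In the general case, fix a state $y$ and a policy $\pi.$ Choose increasing Borel sets $Y_k\subset X_k$ such that $P_y^\pi(x_t\in Y_k)\to1$ as $k\to\infty$ for each $t.$ Choose $\alpha_1<\alpha_2<\ldots\uparrow1$ such that $\gamma(\alpha)\le2^{-j-1}$ for $\alpha\ge\alpha_j.$ Then choose $k_1<k_2<\ldots$ such that
\[
(1-\alpha)\sum_{t\ge0}\alpha^tP_y^\pi(x_t\in Y_{k_j})\ge\tfrac12,\qquad\alpha\le\alpha_{j+1}.
\]
The function $f=\sum_{j\ge1}2^{-j}\I_{Y_{k_j}^c}$ satisfies
\[
(1-2^{-j})\I_{Y_{k_j}^c}\le f\le1-2^{-j}\I_{Y_{k_j}},\qquad j\ge1.
\]
Since $\tin(Y_{k_j})=+\infty,$ the left inequalities and Lemma~\ref{l:blocks} give $(1-\alpha)\sup_xv_\alpha^f(x)=1$ for all $\alpha.$ For $\alpha\in[\alpha_j,\alpha_{j+1}],$ the right inequality gives $(1-\alpha)m_\alpha^f\le1-2^{-j-1}\le1-\gamma(\alpha).$ This proves (ii).

The last statement follows from (i) by rescaling costs, and from (ii) with $\gamma(\alpha)=\sqrt{1-\alpha}.$
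\end{proof}

The rate in (iii) cannot be replaced with a positive constant. For example, let $\X=\{0,1,\ldots\},$ and let the decision-maker either stay or move to a neighboring state. Then $d^*=+\infty,$ while $(1-\alpha)u_\alpha(x)\to0$ for each $x$ and each bounded cost function depending only on the state.

\begin{corollary}\label{cor:doeblin}
Let the sets $A(x)$ be compact, and let Assumption~${\rm S^*(ii)}$ hold. The following statements are equivalent:
\begin{itemize}
\item[{\rm(a)}] Assumption~$\uB$ holds for each cost function $c(x,a)=f(x)$ with $f\in\F(1);$
\item[{\rm(b)}] there are a probability measure $\nu$ and constants $\delta\in(0,1)$ and $N<+\infty$ such that, for each Borel set $B,$
\[
\tout(B)\le N\ \text{ if }\ \nu(B)<\delta,\qquad\tin(B)\le N\ \text{ if }\ \nu(B)\ge\delta;
\]
\item[{\rm(c)}] $d^*<+\infty;$
\item[{\rm(d)}] for each bounded Borel cost function that is lower semi-continuous in $a,$ there are a constant $w$ and a bounded Borel function $h$ such that
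\[
w+h(x)=\min_{a\in A(x)}\Big\{c(x,a)+\int_\X h(y)q(dy|x,a)\Big\},\qquad x\in\X.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Let (a) hold. Theorem~\ref{th:main} for $c=0$ gives a measure $\nu$ satisfying Assumption~${\rm R}$ and property (U). Take $\beta$ and $\delta$ from Lemma~\ref{l:gap}, and choose $n$ with $\beta^n\le\delta/2.$ If $\nu(B)<\delta,$ then \eqref{eq:gap} and \eqref{eq:ind} give $e_n(B)\ge\delta/2,$ and so $\tout(B)\le2n/\delta.$

Take $H$ from (U) for $\theta=\delta/2,$ and choose $L\ge0$ with $\nu\{H>L\}<\delta.$ Then $H_{\{H\le L\}}\le2n/\delta.$ If $\nu(B)\ge\delta,$ then $H_B\le L$ on $\{H\le L\},$ and Lemma~\ref{l:hit}(ii) gives $\tin(B)=\sup_xH_B(x)\le L+2n/\delta.$ Thus (b) holds. Clearly, (b) implies (c).

Let (c) hold, and assume without loss of generality that $c\ge0.$ By Theorem~\ref{th:bounded}(i), all $u_\alpha$ are bounded by a constant $b.$ By \cite[Theorem 3.3]{FK}, the function $u=\liminf_{\alpha\uparrow1}u_\alpha$ is Borel, and $\T u\le\w+u.$ For a sequence $\alpha_n\uparrow1,$ let $\bar u=\limsup_nu_{\alpha_n}.$ Equation \eqref{eq:dcoe}, Lemma~\ref{l:mono}, and Fatou's lemma give $\T\bar u\ge\w+\bar u.$ Since $u\ge\bar u-b,$ the functions $\T^ku-k\w$ decrease and are bounded below by $\bar u-b.$ Bounded decreasing limits commute with integrals and infima, so their limit $h$ satisfies $\w+h=\T h.$ The infimum is attained under Assumption~${\rm S^*}.$ Thus (d) holds.

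Finally, let (d) hold, and let $\|\cdot\|$ be the supremum norm. The function $V=h+w/(1-\alpha)$ satisfies $\|\T(\alpha V)-V\|\le(1-\alpha)\|h\|.$ The contraction property gives $\|v_\alpha-V\|\le\|h\|.$ Hence $u_\alpha\le4\|h\|,$ and (a) holds.
\end{proof}

The first inequality in (b) is a simultaneous Doeblin condition, and it constrains all policies. The second is a communication condition, and it requires only one policy for each set. Individual stationary policies may have several recurrent classes.

\section{An Example Showing that Weak Continuity Is Not Sufficient}\label{s:exa}
This section presents an MDP with compact state and action spaces and weakly continuous transition probabilities, for which Assumption~$\uB$ is stable and Assumption~${\rm B}$ fails. The deterministic paths with a cheap half followed by an expensive half come from \cite[Example 4.1]{FK}. We keep the excess cost in the second half bounded away from zero, and we add actions that enter the paths with a small probability of error.

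Let $p_1=\frac14,$ $N_n=p_n^{-3},$ and $p_{n+1}=1/(6N_n)$ for $n=1,2,\ldots.$

\begin{example}\label{exa}
{\rm Let $\X=\A=\{0\}\cup\{(n,k):n\ge1,\ 1\le k\le2N_n\},$ where all points $(n,k)$ are isolated and converge to $0$ as $n\to\infty.$ At the state $(n,k)$ the only action is $0.$ It leads to $(n,k+1)$ if $k<2N_n,$ and to $0$ if $k=2N_n.$

Let $A(0)=\{0\}\cup\{(n,k):n\ge1,\ k\le N_n\}.$ The action $0$ keeps the system at the state $0.$ The action $(n,k)$ leads to $(n,k)$ with probability $1-p_n$ and to $(n,N_n+1)$ with probability $p_n.$ The costs depend only on the state: $c(0)=1,$ $c(n,k)=1-p_n$ for $k\le N_n,$ and $c(n,k)=2$ for $k>N_n.$}
\end{example}

The set ${\rm Gr}(A)$ is compact, and $(0,0)$ is its only nonisolated point. At this point $c$ is lower semi-continuous and $q$ is weakly continuous. So the MDP satisfies Assumption~${\rm W}$ from \cite{Schal}, and therefore Assumption~${\rm W^*}$ from \cite{FKZ}.

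\begin{proposition}\label{prop:exa}
In Example~\ref{exa}, Assumption~$\uB$ holds for the costs $c+f$ for each $f\in\F(\frac14),$ and Assumption~${\rm B}$ does not hold for the costs $c.$
\end{proposition}
\begin{proof}
Let $f\in\F(\frac14),$ $r=(1-\alpha)v_\alpha^f(0),$ and $h=v_\alpha^f-v_\alpha^f(0).$ Staying at $0$ shows that $0\le r\le\frac54.$ Along the deterministic path from a state $x\ne0,$
\begin{equation}\label{eq:path}
h(x)=\sum_{t<\tau_{\{0\}}}\alpha^t\big(c(x_t)+f(x_t)-r\big).
\end{equation}
The expression in parentheses is at most $3.$ It is at least $-\frac12$ in the first half of a path and at least $\frac34$ in the second half. In particular, $h(n,k)\ge0$ for $k>N_n.$

Let $\alpha=1-p_j$ and $k\le N_n.$ If $n<j,$ then $\alpha^{2N_n}\ge1-2N_np_j\ge\frac23,$ and
\[
h(n,k)\ge-\tfrac12N_n+\tfrac34\cdot\tfrac23N_n=0.
\]
If $n\ge j,$ then $p_nh(n,N_n+1)\le3p_n/(1-\alpha)\le3.$ Using the action $(n,k)$ at the state $0$ gives
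\[
0\le r\le\tfrac54+\alpha(1-p_n)h(n,k)+3.
\]
Since $\alpha(1-p_n)\ge\frac9{16},$ we obtain $h(n,k)\ge-8.$ Thus $u_\alpha^f(0)\le8$ and $u_\alpha^f(n,k)\le8+6N_n$ for all states $(n,k)$ and all $\alpha=1-p_j,$ $j\ge1.$ So Assumption~$\uB$ holds.

Now let $f=0,$ and set $\sigma_n=\sum_{t<N_n}\alpha^t.$ For the policy that stays at $0,$ the difference between the discounted costs from $x$ and from $0$ is given by \eqref{eq:path} with $r=1.$ It equals $\sigma_n$ at $(n,N_n+1),$ and it is at least $-p_n\sigma_n$ at $(n,k)$ for $k\le N_n.$ Its expectation after any action at the state $0$ is therefore nonnegative. So the costs of this policy satisfy the optimality equation, and the policy is optimal for every $\alpha.$ Hence
\[
u_\alpha(0)\ge-h(n,1)=(p_n-\alpha^{N_n})\sigma_n.
\]
Choose $\alpha$ with $\alpha^{N_n}=p_n/2.$ Then $\sigma_n\ge N_np_n/2,$ and $u_\alpha(0)\ge N_np_n^2/4=1/(4p_n).$ Since $p_n\to0,$ Assumption~${\rm B}$ fails.
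\end{proof}

With the discrete topology on $\A,$ the same MDP satisfies Assumption~${\rm S^*(ii)}$ but not Assumption~${\rm S^*(i)}.$ Thus neither part of Assumption~${\rm S^*}$ can be omitted from Theorem~\ref{th:main}.

\end{document}
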